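# THE NUMBER OF VALUES PER HISTORY IN THE OPTIMALITY EQUATION UNDER CHANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

In Müller's optimality equation [7], the optimal value after a history also depends on what the strategy would have done after other histories. His Lemma 11 removes this dependence for combinable sets of strategies. We ask how far it can be reduced for sets given by $m$ bounds on probabilities, or on expectations of functions with values in $[0,1]$. The horizon $N$ is finite and strategies are non-randomized.

We allow the set to be replaced by any set which satisfies the equation, exceeds the bounds by at most $\varepsilon$, and loses at most $\varepsilon$ for every cost with values in $[0,1]$. The known method of rounded budgets gives such a set with $O((N/\varepsilon)^m)$ values per history.

For fixed $m,\varepsilon$ and large $N$, we give an example in which $N^{m-C_m\varepsilon^{2/3}}$ values are necessary. So the exponent $m$ is best possible in the limit $\varepsilon\to0$. For one constraint it is nevertheless not best possible at any fixed $\varepsilon$: for large $N$, in every system $N^{1-c\varepsilon^4}$ values suffice. Earlier work is discussed in Remark 12.

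## 1. The dynamic system

(a) The *horizon* $N$ is finite, the *state space* $\mathcal S$ is countable, and the *decision space* $\mathcal D\ne\emptyset$ is arbitrary. The initial state $s_0$ is fixed.

(b) After a *history* $h_n=(s_0,d_0,\dots,d_{n-1},s_n)$ and a decision $d$, the next state has distribution $p(\cdot|h_n,d)$. States of positive probability are called *successors*.

(c) A *strategy* $\vartheta=(\delta_0,\dots,\delta_{N-1})$ consists of maps $\delta_n$ from histories $h_n$ to $\mathcal D$. It induces a probability $\mathbf P_\vartheta$ with expectation $\mathbf E_\vartheta$.

(d) A *cost* is a bounded function $k$ of $h_N$.

## 2. Notation

For a set $\Theta$ of strategies and $\vartheta\in\Theta$, let $\Theta_{n-1}(\vartheta)$ consist of the members of $\Theta$ which share $\delta_0,\dots,\delta_{n-1}$ with $\vartheta$. In particular $\Theta_{-1}(\vartheta)=\Theta$. If $\mathfrak s_n=(s_0,\dots,s_n)$ has positive probability under $\vartheta$, put
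$$v^*_{\vartheta|n}(\mathfrak s_n;k):=\inf_{\eta\in\Theta_{n-1}(\vartheta)}\mathbf E_\eta(k\mid\mathfrak s_n).\tag{1}$$
The *optimality equation* for $k$ states that for all such $\vartheta,\mathfrak s_n$ with $n<N$,
$$v^*_{\vartheta|n}(\mathfrak s_n;k)=\inf_{\eta\in\Theta_{n-1}(\vartheta)}\sum_s\mathbf P_\eta(s_{n+1}=s\mid\mathfrak s_n)\,v^*_{\eta|n+1}(\mathfrak s_n,s;k).\tag{2}$$
This is equation (34) of [7], with the costs already paid added to both sides. It is proved there for sets which are weakly complete relative to minorization by pairs.

A set is *maximal* if it consists of all strategies with $\delta_n(h_n)\in\mathcal D(h_n)$, for given non-empty sets $\mathcal D(h_n)$. For such a set (2) holds, and (1) is obtained from
$$w^*(h_N)=k(h_N),\qquad w^*(h_n)=\inf_{d\in\mathcal D(h_n)}\sum_sp(s|h_n,d)\,w^*(h_n,d,s)\tag{3}$$
(see [7], Sections 12 and 14).

Inequalities and roundings of vectors are understood componentwise. The letter $C$ denotes constants depending at most on $m$.

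## 3. Formulation of the problem

Let $g=(g_1,\dots,g_m)$ be a function of $h_N$ with values in $[0,1]^m$. Let $0<\varepsilon\le1$, and suppose that
$$\Theta:=\{\vartheta:\mathbf E_\vartheta g\le\alpha\}\ne\emptyset .$$

An *extension* of the system attaches to each decision an *announcement*, taken from an arbitrary set. Announcements affect neither the motion, nor $g$, nor the costs. A set $\Theta'$ of strategies of an extension is an *$\varepsilon$-substitute* for $\Theta$ if

(S1) $\mathbf E_\vartheta g\le\alpha+\varepsilon$ for all $\vartheta\in\Theta'$;

(S2) $\inf_{\Theta'}\mathbf E_\vartheta k\le\inf_\Theta\mathbf E_\vartheta k+\varepsilon$ for every cost $k$ with values in $[0,1]$;

(S3) $\Theta'$ satisfies (2) for every cost.

For a history $h_n$ of the original system, consider all $\vartheta\in\Theta'$ under which $h_n$ has positive probability. Count the different functions $k\mapsto v^*_{\vartheta|n}(\mathfrak s_n;k)$, formed with $\Theta'$. The supremum of these counts over all histories is the *width* of $\Theta'$.

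In this language, Lemma 11 of [7] says that a combinable set of the original system, that is, a product of sets of decision functions, has width 1. We look for the least width of an $\varepsilon$-substitute.

## 4

LEMMA. *For each history $h$ let $G(h)\subset\mathbf R^m$ have at most $W$ elements. Suppose that for every $\vartheta\in\Theta$ there is a strategy $\tilde\vartheta$ which departs from $\vartheta$ with probability at most $\varepsilon$, and a $\mathbf P_{\tilde\vartheta}$-supermartingale of "budgets" $B_n\in G(h_n)$ with $B_0\le\alpha+\varepsilon$ and $B_N\ge g$. Then $\Theta$ has an $\varepsilon$-substitute which is maximal and has width at most $W$.*

*Proof.* Replace $G(s_0)$ by $\{\alpha+\varepsilon\}$ and each $B_0$ by $\alpha+\varepsilon$. Call $b\in G(h_N)$ viable if $b\ge g(h_N)$. For $n<N$, call $b\in G(h_n)$ viable if there are a decision $d$ and viable $b'(s)\in G(h_n,d,s)$, one for each successor, with
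$$\sum_sp(s|h_n,d)\,b'(s)\le b .$$
By backward induction all the $B_n$ are viable.

Start with the budget $\alpha+\varepsilon$. At a viable budget $b$, allow exactly these pairs of a decision $d$ and an announcement $b'(\cdot)$. The next budget is $b'(s_{n+1})$. At extended histories without a viable budget, which have probability zero, allow everything.

This defines a maximal set $\Theta'$, so (S3) holds. The budgets form a supermartingale, which gives (S1). Each $\tilde\vartheta$ is realized in $\Theta'$ by announcing the $B_n$, which gives (S2). By (3), the value (1) depends only on $k$, $h_n$ and the current budget. ∎

For instance, take $\nu=\varepsilon/(N+1)$, $\tilde\vartheta=\vartheta$ and
$$B_n=\nu\lceil\mathbf E_\vartheta(g|h_n)/\nu\rceil+(N-n)\nu.$$
This gives the usual bound $(5N/\varepsilon)^m$ for the width.

## 5

EXAMPLE. (a) Let $K=2^L$ with $K<N\le2K$. An offer arrives at a time $T$ which is uniform on $\{1,\dots,K\}$ and is not influenced by the decisions. The three states are *waiting*, *offer* and *over*. Put
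$$\mathcal D=\{0,1\}^m,\qquad g=d_T,\qquad\alpha=(\tfrac12,\dots,\tfrac12).$$
Thus each of $m$ items may be accepted with probability at most $\frac12$. A strategy determines a *word* $u=(u_1,\dots,u_K)$, where $u_n$ is its answer to an offer at time $n$. We have $\mathbf E_\vartheta g=K^{-1}\sum u_n$.

(b) For large $N$ this system has an $\varepsilon$-substitute of width at most $N^{m-c_m\varepsilon^2}$, with $c_m>0$. It suffices to treat $m=1$, since the components can be handled separately with $\varepsilon/m$.

Let $q$ be the least power of two with $q\ge4/\varepsilon^2$, and $b$ the largest power of two with $qb^q\le K$. Let $u^{(i)}$ arise from $u$ by averaging over consecutive blocks of length $qb^i$, $0\le i\le q$. The differences $u^{(i)}-u^{(i+1)}$ are orthogonal, so one of them has mean modulus at most $q^{-1/2}$.

For this $i$, round $u^{(i+1)}$ down to multiples of $1/q$. By changing at most $(q^{-1/2}+q^{-1})K\le\varepsilon K$ letters, we give each short block the rounded mean of its long block. The total number of ones does not increase.

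The number of ones after place $n$ is now determined by four data: the index $i$, the number of ones after the current long block (a multiple of $b^{i+1}$), the mean of that block, and the number of ones left in the current short block. It therefore has at most $8q^3K/b$ possible values. Lemma 4 applies, with the conditional probabilities of acceptance as budgets.

## 6

LEMMA. *In Example 5 let $\varepsilon\le1/8$. Let a set $\Theta'$ in some extension satisfy* (S1), (S2), *and* (2) *for the costs $-g_1,\dots,-g_m$. Suppose that the vector $(v^*_{\vartheta|n}(\mathfrak s_n;-g_i))_{i\le m}$ takes at most $W$ values at each history.*

*Then there are sets $G_n\subset\mathbf R^m$ of at most $W$ points with the following property. For every word $u$ with $\sum u_n=K\alpha$ there are $y_0=0,y_1,\dots,y_K$ such that $y_n\in G_n$ for $n\le3K/4$ and, in each component,*
$$\sum_{n=1}^K|y_n-y_{n-1}-u_n|\le3\varepsilon K.\tag{4}$$

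*Proof.* Let $\mathfrak s_n$ consist of waiting states only. Put
$$x_n(\vartheta):=-(K-n)\big(v^*_{\vartheta|n}(\mathfrak s_n;-g_i)\big)_{i\le m}\quad(n<K),\qquad x_K:=0 .$$
The vector $x_0$ does not depend on $\vartheta$, and $x_0\le(\frac12+\varepsilon)K$ by (S1). Let $G_n$ consist of the vectors $x_0-x_n(\vartheta)$ for those $\vartheta\in\Theta'$ which decide $0$ while waiting at times $0,\dots,n-1$. These strategies share one history, so $|G_n|\le W$.

The strategy which answers according to $u$ and otherwise decides $0$ belongs to $\Theta$. Apply (S2) to the indicator of a departure from it. The expectation of this indicator is always a multiple of $1/K$, so some $\vartheta\in\Theta'$ departs with probability at most $\varepsilon$. Its word $u'$ differs from $u$ in at most $\varepsilon K$ places, and it decides $0$ while waiting before time $(1-\varepsilon)K$. Hence $y_n:=x_0-x_n(\vartheta)\in G_n$ for $n\le3K/4$.

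Taking $\eta=\vartheta$ on the right of (2) gives $x_{n-1}(\vartheta)\ge u'_n+x_n(\vartheta)$. So the terms $y_n-y_{n-1}-u'_n$ are non-negative. Their sum is $x_0-\sum u'_n\le2\varepsilon K$, and (4) follows. ∎

## 7. A random function

We shall apply Lemma 6 to words whose density fluctuates on all scales. Put $\sigma:=1/(50m\sqrt L)$. For $2\le j\le L$ and $0<a<2^j$, let $\xi_{j,a}$ be independent standard normal vectors in $\mathbf R^m$, and put $\xi_{j,0}=\xi_{j,2^j}=0$. Let $F_j$ be the function on $[0,1]$ which interpolates the values $F_j(a2^{-j})=\sigma2^{-j}\xi_{j,a}$ linearly. Put
$$F:=\sum_{j=2}^LF_j,\qquad\mathcal T:=\{n/K:\ K/4\le n<3K/4\}.$$
For $t\in\mathcal T$, the law $\Gamma_j$ of $F_j(t)$ is centred normal with covariance $\sigma_j^2I$, where $\sigma_j^2\ge\sigma^24^{-j}/2$.

The next lemma says that a small Lipschitz correction cannot push $F$ into a thin set, even if it is chosen with full knowledge of $F$.

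LEMMA. *Let $0<\lambda\le1/8$. Let $\Psi:[0,1]\to\mathbf R^m$ be a random function with $\Psi(0)=0$ and $\lambda$-Lipschitz components, depending arbitrarily on the $\xi_{j,a}$. Let $G'_t$, $t\in\mathcal T$, be non-random sets of at most $W$ points. Suppose that the probabilities*
$$P_t:=\mathbf P\big(\operatorname{dist}_\infty(F(t)+\Psi(t),G'_t)\le1/K\big)$$
*have mean at least $\frac12$ over $\mathcal T$. Then $W\ge K^{m-C\lambda^{2/3}}$ for $L\ge L_0(m,\lambda)$.*

*Proof.* We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, and use their standard properties [3].

(a) *Approximations of $\Psi$.* Put $\theta:=\lambda/\sqrt L$. For $i\ge0$, round the values $\Psi(a2^{-i})$ down to multiples of $\theta2^{-i}$ and interpolate linearly. Call the result $\Psi_i$, and put $\Psi_i=0$ for $i<0$. Each $\Psi_i$ takes finitely many values and determines all its predecessors. Put $\Phi_i:=\Psi_i-\Psi_{i-1}$.

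For a dyadic interval $J$ with ends $t',t''$ and midpoint $t$, let
$$e_J:=\frac{2\Psi(t)-\Psi(t')-\Psi(t'')}{|J|},\qquad a_l^2:=\sum_{|J|=2^{-l}}|J|\,|e_J|^2 .$$
Bessel's inequality for the Haar expansion of $\Psi'$ gives $\sum a_l^2\le m\lambda^2$. Integrating that expansion gives
$$\|\Psi-\Psi_i\|_2\le\sum_{l\ge i}2^{-l}a_l+\sqrt m\,\theta2^{-i}\qquad(i\ge0).$$
By Young's convolution inequality and $\|\Psi\|_2\le\sqrt m\,\lambda$, we get $\sum_{i=0}^L4^i\|\Phi_i\|_2^2\le C\lambda^2$. These $\Phi_i$ are linear between the points $n/K$, so also
$$\sum_{i=0}^L4^i\operatorname*{mean}_{t\in\mathcal T}|\Phi_i(t)|^2\le C\lambda^2.\tag{5}$$

(b) *Their entropy.* Let $z=\lfloor2^i\Psi/\theta\rfloor$. The function $\Psi_i$ is determined by $z(1)$ and by the vectors $2z(t)-z(t')-z(t'')$ belonging to the intervals $J$ of length $2^{-l}$, $l<i$. The components of $z(1)$ have modulus at most $2^i\sqrt L+1$. Those of the other vectors have modulus at most $2+2^{i-l}|e_J|/\theta$.

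An integer random variable $\zeta$ satisfies $H(\zeta)\le C+2\mathbf E\log(1+|\zeta|)$, as one sees by comparing its law with weights proportional to $(1+|n|)^{-2}$. Also $\log(3+2^{i-l}x)\le C(i-l)+x^2$ for $x\ge0$. Hence
$$H(\Psi_i)\le C(1+i+\log L)+C\sum_{0\le l<i}2^l\big(i-l+\theta^{-2}\mathbf Ea_l^2\big),$$
and therefore
$$\sum_{i=0}^L2^{-i}H(\Psi_i)\le CL.\tag{6}$$

(c) *Comparison with a normal law.* Choose an integer $\ell\ge2$ with $\lambda^{-2/3}\le2^\ell<2\lambda^{-2/3}$. For $t\in\mathcal T$ put
$$V_j:=F_j(t)+\Phi_{j-\ell}(t),\qquad2\le j\le L .$$
Let $D_t$ be the relative entropy of the law of $(V_2,\dots,V_L)$ with respect to $\bigotimes\Gamma_j$. Let $\mathcal A_j$ be the $\sigma$-field generated by $\Psi_{j-\ell}$ and all $\xi_{j',a}$ with $j'<j$. Then $V_2,\dots,V_{j-1}$ and $\Phi_{j-\ell}$ are $\mathcal A_j$-measurable.

Let $Q$ be a law with mean $b$, and $Q^x$ its translate by $x$. Since $D(Q\|\Gamma_j)\ge|b|^2/(2\sigma_j^2)$,
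$$D(Q^x\|\Gamma_j)=D(Q\|\Gamma_j)+\frac{2b\cdot x+|x|^2}{2\sigma_j^2}\le2D(Q\|\Gamma_j)+\frac{|x|^2}{\sigma_j^2}.$$
Apply this to the conditional law of $F_j(t)$ given $\mathcal A_j$. The chain rule and the convexity of $D$ yield
$$D_t\le\sum_{j=2}^L\Big(2I(F_j(t);\mathcal A_j)+2\sigma^{-2}4^j\,\mathbf E|\Phi_{j-\ell}(t)|^2\Big).\tag{7}$$

For $a2^{-j}\le t<(a+1)2^{-j}$, the vector $F_j(t)$ is a function of the pair $(\xi_{j,a},\xi_{j,a+1})$. The pairs with even $a$ are independent, and so are those with odd $a$. Level $j$ is also independent of the earlier levels. Thus
$$\sum_aI\big((\xi_{j,a},\xi_{j,a+1});\mathcal A_j\big)\le2I\big((\xi_{j,a})_a;\mathcal A_j\big)\le2H(\Psi_{j-\ell}).$$
Each value of $a$ accounts for a fraction at most $2^{1-j}$ of $\mathcal T$. From (5), (6) and (7) we obtain
$$\operatorname*{mean}_{t\in\mathcal T}D_t\le C(2^{-\ell}+4^\ell\lambda^2)L\le C\lambda^{2/3}L.\tag{8}$$

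(d) *Conclusion.* We have $\sum V_j=F(t)+\Psi_{L-\ell}(t)$ and $|\Psi-\Psi_{L-\ell}|_\infty\le2^\ell/K$. So $\sum V_j$ lies within $2^{\ell+1}/K$ of $G'_t$ with probability at least $P_t$.

Under $\bigotimes\Gamma_j$ the sum is normal, with variance at least $\sigma^2/32$ in each component. The same event then has probability at most
$$\beta:=W\big(C2^\ell\sqrt L/K\big)^m .$$
If $\beta<1$, the data processing inequality gives $D_t\ge P_t\log(1/\beta)-\log2$. By (8) we have in any case $\log(1/\beta)\le C\lambda^{2/3}L+2\log2$. For large $L$ this gives the assertion, with a larger $C$. ∎

## 8. Removing one band of scales

Sections 8–10 prepare the upper bound. There $m=1$ and the system is arbitrary. We keep $\varepsilon$ fixed and take $N$ large. The symbols $O$ and $o$ refer to $N\to\infty$ and are uniform in the system and the strategy. Put
$$\gamma:=\varepsilon/8,\qquad q:=\lceil50\gamma^{-4}\rceil,\qquad\kappa:=N^{-1/(60q)},$$
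$$A_i:=\kappa^{3i}N^{-0.95}\quad(0\le i\le q),\qquad\rho_i:=\kappa A_{i-1}\quad(1\le i\le q).$$
Then $A_q=1/N$. The following lemma takes the place of the block averaging in Example 5(b).

LEMMA. *Let $u$ be a step function on $[0,1)$ with $|u|\le1$. Let $z$ be a constant such that $f:=u+z$ has values in $[\gamma,2]$, and let $y_1,\dots,y_q\in\mathbf R$. For large $N$ there are step functions $e_1,\dots,e_q$ with the following properties.*

(i) $-f-2\kappa\le e_i\le5/\gamma$.

(ii) $\sum_i\int e_i^2/f\le(3/\gamma)\big(\int u^2+N^{-1.8}\big)$.

(iii) *For each $i$, every $t\in[0,1)$ lies in a dyadic interval of length at least $1/(2N)$ on which*
$$U_i(t):=y_i-\int_0^t(u+e_i)$$
*differs by at most $2A_i/\gamma$ from an affine function. The end values $y',y''$ of this affine function satisfy*
$$y'\in\{y_i\}\cup\rho_i\mathbf Z,\qquad y''\in\rho_i\mathbf Z,\qquad|y'-y''|\le2A_{i-1}.$$

*Proof.* Let $\mathcal P_i$ be the partition of $[0,1)$ into the maximal dyadic intervals $J$ with $|J|\int_Ju^2\le A_i^2$. Its cells have length at least $A_i/2$, and $\mathcal P_i$ refines $\mathcal P_{i-1}$. Let $f_i$ arise by averaging $f$ over the cells of $\mathcal P_i$.

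Let $R_i$ be continuous and affine on the cells of $\mathcal P_{i-1}$, with $R_i(0)=0$. At the other end points $t$ of these cells, choose $R_i(t)\in[0,\rho_i)$ so that $y_i-\int_0^tu-R_i(t)\in\rho_i\mathbf Z$. Put
$$e_i:=f\,(f_{i-1}/f_i-1)+R_i' .$$
Since $|R_i'|\le2\kappa$, (i) holds.

For (iii) write
$$u+e_i=(f_{i-1}-z+R_i')+(f-f_i)f_{i-1}/f_i .$$
On each cell of $\mathcal P_{i-1}$, the first term is constant and has the same integral as $u+R_i'$. That integral has modulus at most $A_{i-1}+\rho_i$. On each cell of $\mathcal P_i$, the second term has integral zero, and by the Cauchy–Schwarz inequality its absolute integral is at most $2A_i/\gamma$. This proves (iii).

For (ii), averaging over the cells of $\mathcal P_i$ gives
$$\int\frac{e_i^2}{f}\le2\int\frac{(f_i-f_{i-1})^2}{f_i}+2\int\frac{(R_i')^2}{f}\le\frac2\gamma\big(\|f_i-f_{i-1}\|_2^2+\|R_i'\|_2^2\big).$$
By orthogonality, $\sum_i\|f_i-f_{i-1}\|_2^2\le\int u^2$.

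A cell $J$ of $\mathcal P_{i-1}$ contributes at most $\rho_i^2/|J|$ to $\|R_i'\|_2^2$. If $J=[0,1)$, this is at most $N^{-1.9}$. Otherwise its dyadic parent $\hat J$ satisfies $2|J|\int_{\hat J}u^2>A_{i-1}^2$, so the contribution is at most $2\kappa^2\int_{\hat J}u^2$. A point lies in at most $\log_2(4N)$ such parents, each used at most twice. Hence
$$\|R_i'\|_2^2\le N^{-1.9}+4\kappa^2\log_2(4N)\int u^2,$$
and (ii) follows for large $N$. ∎

## 9. Steps and runs

Let $\mu(h_n)$ be the infimum of the conditional mean of $g$ over all continuations of $h_n$. Fix $\vartheta$ and put
$$X_n:=\mathbf E_\vartheta(g|h_n)-\mu(h_n),\qquad a_n:=\sum_sp(s|h_n,d_n)\mu(h_n,d_n,s)-\mu(h_n).$$
Both lie in $[0,1]$, and $X_N=0$. The variables $\Delta_{n+1}:=X_{n+1}-X_n+a_n$ are martingale differences, and
$$\mathbf E(X_{n+1}^2|h_n)\ge X_n^2-2a_n+\mathbf E(\Delta_{n+1}^2|h_n).$$
Therefore
$$\mathbf E\sum a_n\le1,\qquad\mathbf E\sum\Delta_n^2\le2.\tag{9}$$

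Put $\bar\pi:=N^{-0.11}$, $w:=N^{-0.9}$ and $\nu:=\gamma/(4N)$. For each pair $(h_n,d_n)$ fix a most probable successor. A move to any other successor is an *exit*, and $\pi_n$ denotes the probability of an exit.

We classify steps recursively, calling $s_0$ a *restart*. A step is *mixing* if $\pi_n\ge\bar\pi$. Any other step is *ordinary* if the sum of $\pi_j+a_j$ since the last restart, including the present step, is at most $\gamma$. If this sum exceeds $\gamma$, the step is *closing*. The next history is a restart unless the step was ordinary and had no exit. These notions depend only on the history and the present decision.

The *run* of a restart is the sequence of consecutive ordinary steps which $\vartheta$ makes from it when no exit occurs. It may be empty.

For each $i\in\{1,\dots,q\}$ we now define a process $Y_n$ which follows $X_n$. Let $Y_0$ be $X_0$ rounded down to $w\mathbf Z$, and write $\hat Y_{n+1}:=Y_n+X_{n+1}-X_n$.

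(a) *Closing steps.* Let $Y_{n+1}$ be $\hat Y_{n+1}$ rounded down to $w\mathbf Z$.

(b) *Mixing steps.* Divide the successors into two classes with probabilities $p_1,p_2\ge\bar\pi$, in a way depending only on $(h_n,d_n)$. If the most probable successor has probability at least $\bar\pi$, it can form the first class. Otherwise collect successors until their probability first reaches $\bar\pi$.

Round $\hat Y_{n+1}$ down to $(w/p_1)\mathbf Z$ on the first class and to $((w+\nu)/p_2)\mathbf Z$ on the second. Both spacings lie between $w$ and $w':=2w/\bar\pi$. Moving $j$ lattice steps down on the first class and $j$ steps up on the second raises the conditional mean by $j\nu$. For a suitable integer $0\le j\le w'/\nu$ we thus obtain $Y_{n+1}$ with
$$-\nu\le\mathbf E(Y_{n+1}-\hat Y_{n+1}|h_n)\le0,\qquad|Y_{n+1}-\hat Y_{n+1}|\le w'(1+w'/\nu)=O(N^{-0.58}).\tag{10}$$

(c) *Ordinary steps.* Consider a run, and let $x$ and $y_i$ be the values of $X$ and $Y$ at its restart. For a step $n$ of the run, let $x_{n+1}$ be the value of $X_{n+1}$ without exit. Put
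$$u_n:=\mathbf E(X_{n+1}\mid h_n,\text{exit})-x_{n+1},$$
with $u_n=0$ if $\pi_n=0$. Then $x_{n+1}=X_n-a_n-\pi_nu_n$, so $|x_{n+1}-x|\le\gamma$.

Lay out consecutive intervals $I_n$ of lengths $\pi_n$, starting at $0$. Let $u=u_n$ on $I_n$ and $u=0$ on the rest of $[0,1)$. Put $z:=x+2\gamma$. The variable $\omega:=X_{n+1}-x_{n+1}+z$ satisfies
$$\gamma\le\omega\le X_{n+1}+3\gamma\le2,\qquad\mathbf E(\omega\mid h_n,\text{exit})=u_n+z.\tag{11}$$
Hence Lemma 8 applies. Let $\bar e_n$ be the mean of $e_i$ on $I_n$, with $\bar e_n=0$ if $\pi_n=0$, and put
$$\zeta_{n+1}:=\bar e_n\Big(\frac{\omega}{u_n+z}\,\mathbf 1_{\text{exit}}-\pi_n\Big).$$
By (11) and Jensen's inequality,
$$\mathbf E(\zeta_{n+1}|h_n)=0,\qquad\mathbf E(\zeta_{n+1}^2|h_n)\le\frac{2\pi_n\bar e_n^2}{u_n+z}\le2\int_{I_n}\frac{e_i^2}{f}.\tag{12}$$
Let $Y_{n+1}:=\hat Y_{n+1}+\zeta_{n+1}$, rounded down to $w\mathbf Z$ in case of an exit. Without exit we have $Y_{n+1}=Y_n-a_n-\pi_n(u_n+\bar e_n)$.

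At every history it follows that
$$Y_n=U_i\Big(\sum\pi_j\Big)-\sum a_j,\tag{13}$$
where the sums extend over the steps made since the last restart.

## 10

LEMMA. *Let $Z_n:=Y_n-X_n$, and let $\tau$ be the first $n$ with $|Z_n|>\gamma$, or $\infty$ if there is none. For large $N$ there is an index $i$ such that $Z$ is a supermartingale, $\mathbf P_\vartheta(\tau\le N)\le\varepsilon$, and $Y_\tau\ge-5\gamma$ on $\{\tau\le N\}$.*

*Proof.* (a) By construction $Z_n=M_n-\Lambda_n-\Lambda'_n$. Here the martingale $M$ is the sum of the $\zeta_n$ and of the centred errors in (10). The non-decreasing process $\Lambda$ collects the mean losses in (10), so $\Lambda_N\le N\nu=\gamma/4$. The non-decreasing process $\Lambda'$ collects the losses from rounding to $w\mathbf Z$. Thus $Z$ is a supermartingale.

The mean number of exits in ordinary steps is at most $N\bar\pi$. By (9), the mean number of closing steps is at most $(N\bar\pi+1)/\gamma$. Since $wN\bar\pi=N^{-0.01}$, we have $\mathbf E\Lambda'_N=o(1)$.

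(b) Given a restart $h$, each step of its run is reached with probability at least $1-\gamma\ge\frac12$. For such a step,
$$\mathbf E(\Delta_{n+1}^2|h_n)\ge\pi_n(1-\pi_n)u_n^2\ge\tfrac12\pi_nu_n^2.$$
So (9) gives $\sum_h\mathbf P_\vartheta(h)\int u^2\le8$, the sum being taken over all restarts with their functions $u$. Also $\sum_h\mathbf P_\vartheta(h)\le N+1$. From (10), (12) and Lemma 8(ii),
$$\sum_{i=1}^q\mathbf EM_N^2\le\frac{48}{\gamma}+o(1).$$
Choose $i$ with $\mathbf EM_N^2\le50/(\gamma q)$. By the martingale maximal inequality,
$$\mathbf P_\vartheta(\tau\le N)\le\mathbf P_\vartheta(\max_n|M_n|>\gamma/2)+\mathbf P_\vartheta(\Lambda'_N>\gamma/4)\le\frac{200}{\gamma^3q}+o(1)\le\frac\varepsilon2+o(1).$$

(c) Since $|Z_0|\le w$, we have $\tau\ge1$ and $Z_{\tau-1}\ge-\gamma$. Except at exits in ordinary steps, the increments of $Z$ are $o(1)$, and then $Y_\tau\ge Z_\tau\ge-2\gamma$. At an exit in an ordinary step, Lemma 8(i) and (11) give
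$$\zeta_\tau\ge-\omega-o(1)\ge-X_\tau-3\gamma-o(1).$$
Hence $Y_\tau\ge X_\tau+Z_{\tau-1}+\zeta_\tau-w\ge-5\gamma$. ∎

## 11. The width of a substitute

THEOREM. *There are constants $C_m$ and $c>0$ such that the following holds for $0<\varepsilon\le1$ and $N\ge N_0(m,\varepsilon)$.*

(a) *In any extension of Example 5, let $\Theta'$ satisfy* (S1), (S2), *and the optimality equation for the costs $-g_1,\dots,-g_m$. Then at some history the vector $(v^*_{\vartheta|n}(\mathfrak s_n;-g_i))_{i\le m}$ takes at least*
$$N^{\,m-C_m\varepsilon^{2/3}}$$
*values as $\vartheta$ varies. In particular, every $\varepsilon$-substitute has at least this width.*

(b) *For $m=1$, every set $\Theta$ as in Section 3, in every system as in Section 1, has a maximal $\varepsilon$-substitute of width at most*
$$N^{\,1-c\varepsilon^4}.$$

*Proof.* (a$_1$) By enlarging $C_m$ we may assume that $\lambda:=48m\varepsilon\le1/8$.

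We use the following *truncation at level $r$*. Let $\psi$ be a real function on $[0,1]$, linear between the points $n/K$, with $\int|\psi'|\le r$. Replace $\psi$ by its chord on each maximal dyadic interval on which the mean of $|\psi'|$ exceeds $r$. The result is $2r$-Lipschitz and has the same values at $0$ and $1$. It differs from $\psi$ at a fraction at most $r^{-1}\int|\psi'|$ of the points $n/K$, $0\le n<K$.

Let $\varphi$ arise from the random function $F$ by truncating each component at level $\frac14$. A component of total variation greater than $\frac14$ is replaced by $0$. Each component of $F'$ has variance at most $2\sigma^2L$. So the expected fraction of the points $n/K$ with $\varphi\ne F$ is at most $4m\sigma\sqrt{2L}<\frac18$.

(a$_2$) The components of $\varphi$ are $\frac12$-Lipschitz and vanish at $0$ and $1$. Hence
$$S_n:=\lfloor n\alpha+K\varphi(n/K)\rfloor$$
are the partial sums of a word $u$ with $S_K=K\alpha$. Let $W$ be the largest number of values of the vector in (a) at a history. Take $G_n$ from Lemma 6, and fix a sequence $(y_n)$ for each word.

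Let $\Psi^\circ$ interpolate the values $\Psi^\circ(n/K)=(y_n-S_n)/K$ linearly. By (4), its components have total variation at most $3\varepsilon$. Truncation at level $24m\varepsilon$ gives a function $\Psi$ with $\Psi(0)=0$ and $\lambda$-Lipschitz components. It differs from $\Psi^\circ$ at a fraction at most $\frac18$ of the points $n/K$.

For $t=n/K\in\mathcal T$, the vector $\varphi(t)+\Psi^\circ(t)$ lies within $1/K$ of the non-random set $G'_t:=K^{-1}G_n-t\alpha$. It equals $F(t)+\Psi(t)$ at an expected fraction at least $\frac12$ of $\mathcal T$. Lemma 7 and $K\ge N/2$ now give (a).

(b$_1$) Given $\vartheta\in\Theta$, take $i$, $Y$ and $\tau$ from Lemma 10. Let $\tilde\vartheta$ follow $\vartheta$ before time $\tau$, and from then on choose decisions with $a_n\le\nu$. It departs from $\vartheta$ with probability at most $\varepsilon$. Put
$$B_n:=\mu(h_n)+(N-n)\nu+\begin{cases}5\gamma+\nu\lceil Y_n/\nu\rceil,&n<\tau,\\0,&n\ge\tau.\end{cases}$$
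Then $B_0\le\alpha+6\gamma$ and $B_N\ge g$.

For $n\ge\tau$, the supermartingale inequality follows from $a_n\le\nu$. For $n<\tau$, the bound $Y_\tau\ge-5\gamma$ shows that at every successor
$$B_{n+1}\le\mu(h_{n+1})+Y_{n+1}+(N-n)\nu+5\gamma .$$
Since $\mu(h_n)+Y_n=\mathbf E_\vartheta(g|h_n)+Z_n$ is a supermartingale, we again get $\mathbf E(B_{n+1}|h_n)\le B_n$.

(b$_2$) It remains to count the values of $B_n$ at a given history $h_n$, as $\vartheta$ varies. There is one value with $n\ge\tau$. Let $n<\tau$, so that $|Y_n|\le2$.

The history determines both sums in (13). It also determines a lattice of spacing at least $w\ge\rho_i$ which contains the value $y_i$ of $Y$ at the last restart. In Lemma 8(iii), for a given $i$, there are therefore $O(\log N)$ choices of the dyadic interval, $O(1/\rho_i)$ choices of $y'$, and then $O(1/\kappa)$ choices of $y''$. These data leave $O(A_i/\nu)$ possibilities for $\lceil Y_n/\nu\rceil$. The total is
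$$O\Big(\sum_{i=1}^q\frac{A_i\log N}{\rho_i\kappa\nu}\Big)=O(\kappa N\log N),$$
which is at most $N^{1-1/(120q)}$ for large $N$. Since $q\le51\cdot8^4\varepsilon^{-4}$, Lemma 4 gives (b). ∎

## 12

*Remark.* (a) The strategy-dependent values (1) and equation (2) are Müller's [7]. A qualitative distinction between recursions which depend on whole decision functions and recursions which depend only on the history also appears in [10].

Budgets as state variables are used in [1] and [8]. Their discretization is studied in [2], and for non-randomized strategies in [5] and [6]. Lemma 4 and the rounding bound after it restate these ideas. To our knowledge, rounding gave the best previous general bound on the width.

(b) The closest lower bound known to us is Wang's [9]. A deterministic read-once branching program which estimates the number of ones in every word of length $K$ to within $K/3$ has width $\Omega(K)$. The vectors $x_n$ in Lemma 6 correspond to the labelling by extreme counts used there. A substitute, however, may change $\varepsilon K$ letters with knowledge of the whole word, and Example 5(b) shows that a linear bound is then false.

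Selecting a scale by orthogonality is the familiar energy increment argument; compare [4] for densities of words. The truncation in Section 11 is the Calderón–Zygmund decomposition.

(c) We have not determined the exact power of $\varepsilon$ in the exponent. For Example 5 the saving in the exponent lies between $c_m\varepsilon^2$ and $C_m\varepsilon^{2/3}$. For $m\ge2$ we have proved a saving only for that example.

The lower bound concerns one set serving all costs, as required by (S2), and does not apply to methods designed for a single cost. The budget sets in the upper bound depend on the whole history, so no bound on running time is asserted.
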